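# Sharp bound for repairing imperfect propensity scores on observational network data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting methods for observational network data need the neighborhood propensity score, the conditional law of the treated fraction $z$ of a unit's $d$ neighbors. Cai et al. assume that this score is known up to a factor $\Gamma_z$, and bound the resulting imbalance by a term of order $\sqrt{\log\Gamma_z}$. We determine how far this term can be reduced when units choose their treatments independently given the features. If $\Gamma_z$ is bounded away from $1$ and $\operatorname{Var}z\le S^2$ with $S\ge d^{-1/2}$, the optimal order is
$$\min\{1,\;S\,\log d\,\log\Gamma_z\}.$$
The upper bound is attained by a repair of the weights that uses no data. The lower bound holds for every estimator of average spillover effects, at every sample size. For $S\asymp d^{-1/2}$, the bias can therefore be made to vanish exactly when $\log\Gamma_z=o(\sqrt d/\log d)$. Both bounds come from a sharp inequality for the likelihood ratio of two Poisson binomial laws, whose constant is given by an arithmetic–geometric mean.

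## 1 Introduction

On a network, a unit's outcome may depend on its own treatment $t$ and on the fraction $z$ of its neighbors who are treated. A person's risk of infection, for example, depends on how many of their contacts are vaccinated. Removing confounding by reweighting then takes two propensity scores, one for $t$ and one for $z$ [1]. The second is a whole conditional distribution, and it is hard to estimate well.

Cai, Yang, Chen, Yan and Hao [2] bound the error of individual treatment effect (ITE) estimates by a weighted factual loss plus an imbalance term. They assume that the two scores are accurate up to factors $\Gamma_t$ and $\Gamma_z$. Their Theorem 2 bounds the Wasserstein imbalance in a representation space $\mathcal R$ by
$$\operatorname{diam}(\mathcal R)\sqrt{\log\Gamma_t+\log\Gamma_z},$$
and they use representation learning to correct what remains. This bound ignores the degree, and it is vacuous once $\log\Gamma_z\ge1$. It leaves open how much of the error can be corrected by any method.

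We answer this question for the $\Gamma_z$ term. A count of independently treated neighbors has a Poisson binomial law, and such laws are rigid. If two of them agree within a factor $\Gamma$ everywhere, they agree far more closely near their means. The limiting case is familiar: two normal densities whose log-ratio is bounded must be equal.

Our contributions are the following. *First*, we find the exact asymptotic form of this rigidity (Theorem 1). *Second*, we use it to repair the weights, which replaces the $\Gamma_z$ term by $O(S\log d\,\log\Gamma_z)$ (Theorem 2). *Third*, we prove a matching lower bound for all estimators, including the factor $\log d$ (Theorem 3). *Finally*, we give a repair by linear programming that needs the estimate to be accurate only near the conditional mean (Theorem 4).

## 2 Related Work

**Imperfect weights on independent data.** Bounds on ITE error through integral probability metrics go back to Shalit et al. [3]. The square-root bound in [2] adapts one of Assaad et al. [4]. If only a ratio bound $\Gamma$ is known, the sharp total variation bound is $(\Gamma-1)/(\Gamma+1)$, by a reverse Pinsker inequality [5]. Ratio bounds also define the marginal sensitivity model [6]. Our lower bound hides latent variables in a fine partition of the feature space, a device from Robins and Ritov [7] and from structure-agnostic lower bounds [8].

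**Imperfect weights on network data.** Other network generalization bounds [9, 10, 11] also contain a discrepancy between distributions. Schröder et al. [12] derive partial identification bounds from ratio bounds on an exposure propensity. Their bounds are sharp over all laws that obey the ratio constraint, whereas we restrict to laws that independent treatment choices can produce. The minimax theory of Kandiros et al. [13] concerns experiments with known designs. We know of no earlier result giving the optimal dependence of the bias on $\Gamma_z$ and $d$.

**Generating functions.** Ghazi et al. [14] pass from a bounded likelihood ratio to a bounded ratio of moment generating functions in order to prove privacy lower bounds. Our proof starts with the same step. Michelen and Sahasrabudhe [15] use zero-free regions of generating functions to prove sharp central limit theorems. Dümbgen and Wellner [16] bound the density ratio between Poisson binomial and Poisson laws. Our other tools are classical: conformal mapping, exponential tilting and polynomial inequalities [17].

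## 3 Problem Setup

### 3.1 Causal Graph in Network Data

We use the causal graph of [2]. The features of a unit affect the treatments and outcomes of that unit and its neighbors. Its treatment affects the same outcomes. We consider units of a common degree $d$. On an irregular graph, the upper bounds apply within each degree class.

### 3.2 Notations

Let $\mathbf x$ collect the features of a unit and its neighbors. Let $t\in\{0,1\}$ be its treatment, $z\in\{0,1/d,\dots,1\}$ its exposure, and $y(t,z)\in[0,1]$ its potential outcomes. The two propensity scores are $e(t|\mathbf x)$ and $\phi(z|\mathbf x)$. Put $\mu(\mathbf x)=\mathbb E[z|\mathbf x]$ and $m(\mathbf x,t,z)=\mathbb E[y(t,z)|\mathbf x]$.

Fix $\eta\in(0,1/2)$. Let $\mathcal P_d$ be the set of laws of sums of $d$ independent Bernoulli variables with parameters in $[\eta,1-\eta]$. For $Q\in\mathcal P_d$, let $\mu_Q$ be its mean divided by $d$.

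We also fix $\gamma_0>0$ and assume $\log\Gamma_z\ge\gamma_0$. Positive constants $c,C$ depend only on $\eta$ and $\gamma_0$, and $d$ is sufficiently large in terms of these two numbers.

### 3.3 Target Estimands and Assumptions

**Assumption 1 (Identification).** Neighborhood interference, consistency and network unconfoundedness hold as in [1, 2]. That is, the observed outcome is $y(t,z)$, and each potential outcome is independent of $(t,z)$ given $\mathbf x$.

**Assumption 2 (Independent choices).** Given $\mathbf x$, the treatments of the unit and its $d$ neighbors are independent, with probabilities in $[\eta,1-\eta]$.

**Assumption 3 (Bounded error).** We are given $\hat e$ and $\hat\phi$ with $\Gamma_t^{-1}\le\hat e/e\le\Gamma_t$ and $\Gamma_z^{-1}\le\hat\phi/\phi\le\Gamma_z$ everywhere.

Assumption 3 is Assumption 5 of [2]. Assumption 2 strengthens the conditions $t\perp z\mid\mathbf x$ and overlap used there. Suppose each unit draws its treatment using its own independent randomness. Then the independence in Assumption 2 holds in each of these cases:

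- treatment probabilities depend only on the unit's own features;
- the graph is a disjoint union of cliques;
- features are independent and the graph has no 4-cycle;
- $\mathbf x$ is enlarged to include second-order neighbors.

For a hypothesis $f(\mathbf x,t,z)$, the ITE error of [2] is
$$\epsilon_{PEHE}(f)=\mathbb E_{p(\mathbf x)p(t,z)p(t',z')}\Big[\big((f-m)(\mathbf x,t,z)-(f-m)(\mathbf x,t',z')\big)^2\Big].$$

To isolate the role of $\Gamma_z$, we also consider average spillover effects. Let $\theta(z)=\mathbb E[y(t,z)]$, where the exposure is set to $z$ and $t$ keeps its natural value. Under Assumptions 1 and 2, $\theta(z)=\int\mathbb E[y|\mathbf x,z]\,p(\mathbf x)\,d\mathbf x$. The error of an estimate $\hat\tau$ is
$$\operatorname{Err}(\hat\tau)=\mathbb E_{p(z)p(z')}\big|\hat\tau(z,z')-\theta(z)+\theta(z')\big|.$$

## 4 Method

### 4.1 Revisiting the Imbalance of Imperfect Weights

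A weight $w(\mathbf x,t,z)$ defines the reweighted law $q_w(\mathbf x|t,z)\propto w\,p(\mathbf x|t,z)$. An exposure weight $w(\mathbf x,z)$ defines $q_w(\mathbf x|z)\propto w\,p(\mathbf x|z)$.

**Definition 1.** The imbalances of these two kinds of weight are
$$I(w)=\mathbb E_{p(t,z)}\operatorname{TV}\big(p(\mathbf x),q_w(\mathbf x|t,z)\big),\qquad I_z(w)=\mathbb E_{p(z)}\operatorname{TV}\big(p(\mathbf x),q_w(\mathbf x|z)\big).$$

By maximal coupling at each $(t,z)$, the Wasserstein term of [2] is at most $\operatorname{diam}(\mathcal R)\,I(w)$ for every representation. The proof in [2] also proceeds by bounding $I(w)$.

The weighted mean $\mathbb E[wy|z]/\mathbb E[w|z]$ integrates $\mathbb E[y|\mathbf x,z]\in[0,1]$ against $q_w(\mathbf x|z)$. Its contrasts $\tau_w$ therefore satisfy
$$\operatorname{Err}(\tau_w)\le2I_z(w).\tag{1}$$

If a likelihood ratio lies in an interval $[\alpha,\Gamma^2\alpha]$, convexity gives
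$$\operatorname{TV}\le\frac{(1-\alpha)(\Gamma^2\alpha-1)}{(\Gamma^2-1)\alpha}\le\frac{\Gamma-1}{\Gamma+1}.\tag{2}$$
With $\Gamma=\Gamma_t\Gamma_z$, this bounds the imbalance of the raw weights $1/(\hat e\hat\phi)$. Their imbalance need not decay with $d$ (Section 5), so further progress requires changing the weights.

### 4.2 Generalization Bound with Repaired Weights

**Definition 2.** Let $\Delta_d(\gamma,\delta)$ be the supremum of $|\log (P(k)/Q(k))|$ over all $P,Q\in\mathcal P_d$ and $k$ such that
$$\max_{0\le j\le d}\Big|\log\frac{P(j)}{Q(j)}\Big|\le\gamma\qquad\text{and}\qquad\Big|\frac kd-\mu_Q\Big|\le\delta.$$

**Theorem 1.** *Let $\gamma\ge\gamma_0$.*

*(a) If $\gamma\log d\le c\sqrt d$, then $\Delta_d(\gamma,\delta)\le C\gamma(\delta+d^{-1/2})\log d$ for all $\delta\ge0$.*

*(b) If $d\to\infty$, $\gamma\log d=o(\sqrt d)$ and $\delta\ge d^{-1/2}$, then*
$$\Delta_d(\gamma,\delta)=(1+o(1))\,\gamma\,\sin\Big(\min\Big\{\frac\pi2,\ \lambda\,\delta\log\frac d\gamma\Big\}\Big),\qquad\lambda=\frac{\operatorname{AGM}(1,1-2\eta)}{\pi\,\eta(1-\eta)},$$
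*where $\operatorname{AGM}$ is the arithmetic–geometric mean.*

So the full error $\gamma$ can occur only at distance of order $1/\log d$ or more from the mean. Typical exposures are at distance of order $1/\sqrt d$.

To use this, replace $\hat\phi$ by the upper envelope of the Poisson binomial laws compatible with it:
$$\phi^+(z|\mathbf x)=\max\Big\{P(dz):\ P\in\mathcal P_d,\ \ \Gamma_z^{-1}\le\frac{P(j)}{\hat\phi(j/d\,|\mathbf x)}\le\Gamma_z\ \text{ for all }j\Big\}.$$
The feasible set is compact and contains the true law. The envelope depends only on $\hat\phi$, $\Gamma_z$ and $\eta$.

As in [2], let $\epsilon_F^w(f)$ be the squared loss under $q_w(\mathbf x|t,z)p(t,z)$, and let $\sigma_Y=\mathbb E_{p(\mathbf x)p(t,z)}\operatorname{Var}(y(t,z)|\mathbf x)$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\operatorname{Var}z\le S^2$ with $S\ge d^{-1/2}$. Put*
$$\rho=\min\{1,\ S\log d\,\log\Gamma_z\},\qquad w^+=1/(\hat e\,\phi^+).$$
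*Then*
$$I_z(1/\phi^+)\le C\rho,\qquad I(w^+)\le\frac{\Gamma_t-1}{\Gamma_t+1}+C\rho.$$
*Every hypothesis $f$ with values in $[0,1]$ satisfies*
$$\frac{\epsilon_{PEHE}(f)}2\le\epsilon_F^{w^+}(f)-\sigma_Y+\frac{\Gamma_t-1}{\Gamma_t+1}+C\rho.$$

The imbalance bounds hold for every representation, before any balancing penalty is applied.

### 4.3 Another Perspective: A Lower Bound for All Estimators

A method that also uses the sample, such as representation learning or doubly robust estimation, might be expected to do better. In the worst case it gains at most a constant factor.

**Theorem 3.** *Fix $\Gamma_t>1$ and take $\gamma_0=\log\Gamma_t$. For all large $d$, all $\Gamma_z\ge\Gamma_t$ and all $S\ge d^{-1/2}$, there are $\hat e,\hat\phi$ with the following property.*

*Let the network consist of any number $N$ of disjoint cliques of size $d+1$, with independent features uniform on $[0,1]$. For every estimator $\hat\tau$ that uses $\hat e$, $\hat\phi$ and all features, treatments and outcomes, some population satisfying Assumptions 1–3 and $\operatorname{Var}z\le S^2$ has*
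$$\mathbb E\operatorname{Err}(\hat\tau)\ge c\rho.$$

The weights $1/\phi^+$ lie in $[1,\eta^{-d}]$, and $p(z)\ge\eta^d$. So by (1) and Theorem 2, weighted sample means from $N$ independent cliques have expected error at most $C\rho+O_d(N^{-1/2})$. Hence **the large-sample minimax error is $\Theta(\rho)$**.

The bound on $I_z$ is optimal too. Suppose a procedure uses data to fit exposure weights with values in a fixed compact subinterval of $(0,\infty)$. Its worst-case expected $I_z$ is at least $c\rho/2$. Otherwise, by (1), its weighted means on sufficiently many fresh cliques would contradict Theorem 3.

### 4.4 Repair by Linear Programming

Computing $\phi^+$ is a nonconvex problem, and it uses Assumption 3 far into the tails. A local repair avoids both issues.

Fix $\mathbf x$ and a window $\mathcal J=[z_0-b,z_0+b]$, with middle half $\mathcal J'$. Let $n=\lceil4\log d/\log(1/b)\rceil$. By linear programming, find a polynomial $g$ of degree at most $n$ that minimizes the largest value of $|g(z)-\log\hat\phi(z|\mathbf x)|$ over exposures in $\mathcal J$. Output
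$$\tilde\phi(z|\mathbf x)=\exp g(z)\Big/\sum_{z'\in\mathcal J'}\exp g(z').$$

**Theorem 4.** *Let Assumption 2 hold, with $4/\sqrt d\le b\le c$ and $|z_0-\mu(\mathbf x)|\le b/4$. Suppose $|\log(\hat\phi/\phi)|\le\gamma$ at the exposures in $\mathcal J$, where $\gamma_0\le\gamma\le b\sqrt d/n$. Then every exposure $z\in\mathcal J'$ satisfies*
$$\Big|\log\frac{\tilde\phi(z|\mathbf x)}{\phi(z|\mathbf x)}\Big|\le C\,\frac{\gamma n}{b}\big(|z-\mu(\mathbf x)|+d^{-1/2}\big).$$

For constant $b$, this has the order of Theorem 1(a). For $b=M/\sqrt d$ with $M\le d^{1/4}$, we have $n\le16$. Thus accuracy over about $M$ standard deviations already reduces the error at typical exposures to $O(\gamma/M)$.

## 5 Examples

**The case $S\asymp d^{-1/2}$ covers weights of bounded variance.** Let $M_2$ be the second moment of the true stabilized weight $p(z)/\phi(z|\mathbf x)$. Then
$$\log M_2=\log\mathbb E_{p(\mathbf x)p(z)}\frac{p(z)}{\phi(z|\mathbf x)}\ge\mathbb E_{\mathbf x}\operatorname{KL}\big(p(z)\,\|\,\phi(\cdot|\mathbf x)\big)\ge2d\operatorname{Var}\mu(\mathbf x).$$
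The first inequality is Jensen's. The second follows from Hoeffding's lemma and the variational formula for KL divergence. Hence $\operatorname{Var}z\le(1+2\log M_2)/(4d)$. For bounded $M_2$, the repaired exposure imbalance is $O(\log\Gamma_z\,\log d/\sqrt d)$.

**Both the repair and Assumption 2 are needed.** Let $d$ be odd, let $\phi_0$ be the law of $\operatorname{Bin}(d,1/2)/d$, and let $\sigma(\mathbf x)$ be a fair sign. Put
$$\phi_1(z|\mathbf x)=\phi_0(z)\big(1+\alpha\,\sigma(\mathbf x)\operatorname{sign}(z-\tfrac12)\big),\qquad\alpha=1-1/\Gamma_z.$$
If $\phi=\phi_0$ and $\hat\phi=\phi_1$, the raw weights have $I_z=\alpha/2$ for every such $d$. If $\phi=\phi_1$ and $\hat\phi=\phi_0$, every weight that is independent of $\sigma$ has $I_z\ge\alpha/2$, although $\operatorname{Var}z=1/(4d)$.

**Sensitivity analysis.** Suppose Assumption 2 holds given $\mathbf x$ and a hidden confounder $u$, and that $\phi(z|\mathbf x,u)/\phi(z|\mathbf x)\in[\Gamma^{-1},\Gamma]$ for a fixed $\Gamma>1$. Since $\phi(\cdot|\mathbf x)$ is an average of the laws $\phi(\cdot|\mathbf x,u)$, the absolute log-ratio is at most $\Delta_d(2\log\Gamma,|z-\mu(\mathbf x,u)|)$. At typical exposures this is $O(\log d/\sqrt d)$. A fixed sensitivity parameter for the exposure thus allows almost no confounding there when the degree is high.

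## 6 Conclusion

Under independent treatment choices, a neighborhood propensity score known within a factor $\Gamma_z$ leaves a worst-case bias of exact order $\min\{1,S\log d\,\log\Gamma_z\}$. A repair without data attains this order, and no estimator improves it. The result also shows how strong a uniform ratio assumption is when it includes rare exposures. We have not addressed the regime $\Gamma_z\to1$, the optimality of the $\Gamma_t$ term, or the dependence of the sampling error on $d$.

## A Proof of Theorem 1

Put
$$v=\eta(1-\eta),\qquad R=\frac{1-\eta}{\eta},\qquad a=\lambda v,\qquad L=\log\frac d\gamma.$$
In the three lemmas below, $\gamma\le\sqrt d$ and $\gamma$ is bounded below by any fixed positive number, on which constants may depend. Thus $L\asymp\log d$.

Let $P,Q\in\mathcal P_d$ have parameters $p_j,q_j$ and cumulant generating functions $\Lambda_P,\Lambda_Q$. Using principal logarithms, define
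$$H(\zeta)=\sum_{j=1}^d\log\frac{1-p_j+p_j\zeta}{1-q_j+q_j\zeta},\qquad h(s)=H(e^s)=\Lambda_P(s)-\Lambda_Q(s).$$
Each fraction is nonpositive or infinite only on the segment between its zero and its pole. This segment lies in $E=[-R,-1/R]$. So $H$ is holomorphic on the Riemann sphere minus $E$, with $|\operatorname{Im}H|\le\pi d$ and $H(1)=0$.

If $\max_k|\log (P(k)/Q(k))|\le\gamma$, summing against $\zeta^k$ gives
$$|H|\le\gamma\quad\text{on }[0,\infty].\tag{3}$$

**A conformal map.** The Schwarz–Christoffel integral
$$u(\zeta)=\kappa\int_0^\zeta\frac{d\xi}{\sqrt{\xi(\xi+R)(\xi+1/R)}},$$
with $\kappa$ chosen so that $u(\infty)=\pi$, maps the upper half-plane onto a rectangle $(0,\pi)+i(0,B)$. It sends $[0,\infty]$ to the bottom side and $E$ to the top side.

Let $U(s)=u(e^s)$, continued analytically to $|\operatorname{Im}s|<\pi$. Then
$$U'(s)=\kappa(2\cosh s+R+1/R)^{-1/2}.$$
This is even, so $U(0)=\pi/2$. Since $-1\in E$ and $2+R+1/R=1/v$, Gauss's formula for the complete elliptic integral gives
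$$B=\operatorname{Im}U(i\pi)=\kappa\sqrt v\int_0^\pi\frac{d\vartheta}{\sqrt{1-4v\sin^2(\vartheta/2)}}=\frac{\pi\kappa\sqrt v}{\operatorname{AGM}(1,1-2\eta)}.$$
Consequently,
$$0<U'(s)\le U'(0)=aB\qquad(s\in\mathbb R).\tag{4}$$

**Lemma 1.** *If (3) holds, then for real $s$,*
$$|h(s)|\le(1+o(1))\,\gamma\sin\big(\min\{\pi/2,\,(1+o(1))\,aL|s|\}\big).$$
*Also, $|h'(s)|\le C\gamma L$ and $|h''(s)|\le C\gamma L^2$ for $|\operatorname{Im}s|\le c/L$, and $|H'(\zeta)|\le C\gamma L^2$ for $|\zeta|\le c/L^2$.*

*Proof.* Reflect $u^{-1}$ across the bottom and vertical sides of the rectangle. This gives an even, $2\pi$-periodic meromorphic function on $|\operatorname{Im}u|<B$ that omits $E$. Hence $G=H\circ u^{-1}$ is holomorphic there, and $G(u)=\sum_{j\ge0}c_j\cos ju$ with real $c_j$.

On the line $\operatorname{Im}u=y$, the sine coefficients of $\operatorname{Im}G$ are $-c_j\sinh jy$. Using $|\operatorname{Im}G|\le\pi d$ and letting $y\uparrow B$ gives $|c_j|\le Cde^{-jB}$ for $j\ge1$.

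Truncate the series at $n=\lceil(L+\log L)/B\rceil$ and call the result $G_n$. On the real line,
$$|G-G_n|\le C\gamma/L,\qquad|G'-G_n'|\le Cn\gamma/L.$$
The Bernstein–Szegő inequality [17, §5.1] states that a real trigonometric polynomial $T$ of degree at most $n$ satisfies $T'^2+n^2T^2\le n^2\|T\|_\infty^2$. Apply it to $G_n$, and use the triangle inequality for the vector $(G',nG)$. This gives
$$G'^2+n^2G^2\le n^2\bar\gamma^2,\qquad\bar\gamma=\gamma(1+C/L).$$
So $\arcsin(G/\bar\gamma)$ is $n$-Lipschitz, and it vanishes at $\pi/2$. The first claim follows from $h=G\circ U$, (4), and $nB=(1+o(1))L$.

The maximum principle gives $|G_n(u)|\le e^{n|\operatorname{Im}u|}\|G_n\|_\infty$. Together with the coefficient bound, this shows $|G|\le C\gamma$ for $|\operatorname{Im}u|\le1/L$. Now $|U'|\le C$ for $|\operatorname{Im}s|\le1$, and $|u(\zeta)|\le C|\zeta|^{1/2}$ near $0$. Therefore $|h|\le C\gamma$ for $|\operatorname{Im}s|\le2c/L$, and $|H|\le C\gamma$ for $|\zeta|\le2c/L^2$. Cauchy's estimates finish the proof. ∎

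For $0<k<d$, let $s_k$ solve $\Lambda_Q'(s_k)=k$, and put $k_*=\min(k,d-k)$.

**Lemma 2.** *Suppose (3) holds.*

*(i) If $k_*\ge C\gamma L^2$, then $P(k)/Q(k)=e^{h(s_k)}\big(1+O(\gamma^2L^2/k_*)\big)$.*

*(ii) $\max_{0\le k\le d}|\log (P(k)/Q(k))|\le(1+o(1))\gamma$.*

*Proof.* Write $s=s_k$, and let $P_s,Q_s$ be the exponentially tilted laws. Then
$$P(k)/Q(k)=e^{h(s)}P_s(k)/Q_s(k).\tag{5}$$
Both tilted laws are Poisson binomial with all odds in $[e^s/R,Re^s]$. Hence $e^s\asymp k/(d-k)$, and both variances are of order $k_*$.

Let $\chi_P,\chi_Q$ be the characteristic functions of the tilted laws shifted by $-k$. Multiplying the elementary estimates for single Bernoulli variables gives
$$|\chi_P(\vartheta)|,\,|\chi_Q(\vartheta)|\le e^{-ck_*\vartheta^2}\quad(|\vartheta|\le\pi),\qquad\log\chi_Q(\vartheta)=-\tfrac12\Lambda_Q''(s)\vartheta^2+O(k_*|\vartheta|^3)\quad(|\vartheta|\le1).\tag{6}$$
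Fourier inversion gives $P_s(k)\le Ck_*^{-1/2}$. An integer mean of a Poisson binomial law is a mode [18], so Chebyshev's inequality gives $Q_s(k)\ge ck_*^{-1/2}$.

(i) We estimate $2\pi(P_s(k)-Q_s(k))=\int_{-\pi}^\pi(\chi_P-\chi_Q)$. On $|\vartheta|>c/L$ we have $1\le(L\vartheta/c)^2$, so this range contributes $O(L^2k_*^{-3/2})$.

On $|\vartheta|\le c/L$, Lemma 1 and the fact that $h'(s)$ is real give
$$\chi_P/\chi_Q=e^{h(s+i\vartheta)-h(s)}=1+i\vartheta h'(s)+O\big(\gamma^2L^2\vartheta^2e^{C\gamma L^2\vartheta^2}\big).$$
By the hypothesis on $k_*$, the Gaussian decay in (6) absorbs the exponential. The remainder thus contributes $O(\gamma^2L^2k_*^{-3/2})$.

By symmetry, the linear term contributes $-h'(s)\int\vartheta\operatorname{Im}\chi_Q$. By (6), $|\operatorname{Im}\chi_Q|\le Ck_*|\vartheta|^3e^{-ck_*\vartheta^2}$, so this is $O(\gamma Lk_*^{-3/2})$. Dividing by $Q_s(k)$ proves (i).

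(ii) At $k=0$ and $k=d$, the log-ratios are $H(0)$ and $H(\infty)$. For other $k$, (5) gives $\log (P(k)/Q(k))\le\gamma+C$, and the same holds with $P$ and $Q$ exchanged. This settles the case $\gamma\ge\log d$.

Let $\gamma<\log d$. Part (i) covers $k_*\ge\sqrt d$. If $0<k<\sqrt d$, then $e^s\le Cd^{-1/2}$. The bound on $H'$ then gives $|h(s+i\vartheta)-h(s)|\le C\gamma L^2d^{-1/2}=o(1)$ for all $\vartheta$. Thus
$$|P_s(k)-Q_s(k)|\le o(1)\int|\chi_Q|=o(Q_s(k)),$$
and (5) applies. The case $k>d-\sqrt d$ follows by exchanging successes and failures. ∎

If $|k/d-\mu_Q|\le\eta/2$, then $k_*\asymp d$ and $s_k$ is bounded. Since $|\Lambda_Q'''|\le\Lambda_Q''$, we then have
$$|s_k|\le C|k/d-\mu_Q|,\qquad s_k=(1+O(|s_k|))\frac{k-d\mu_Q}{\Lambda_Q''(0)},\qquad\Lambda_Q''(0)\ge dv.\tag{7}$$

The next lemma constructs the extremal pair.

**Lemma 3.** *Fix $\varepsilon\in(0,1/3)$. There are $o(d)$ pairs $(p_j,q_j)\in[\eta,1-\eta]^2$ with the following property. However the remaining parameters $p_j=q_j\in[\eta,1-\eta]$ are chosen, $\max_k|\log (P(k)/Q(k))|\le\gamma$ for large $d$. Moreover, uniformly for $s=O(1/L)$,*
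$$h(s)=(1-\varepsilon)\gamma\sin\big((1-\varepsilon+o(1))\,aLs\big)+O(d^{-2/3}).$$

*Proof.* Choose $n\equiv3\pmod4$ with $nB=(1-\varepsilon)L+O(1)$, and put
$$T(\zeta)=(1-\varepsilon)\gamma\cos(nu(\zeta))=(1-\varepsilon)\gamma\sin\big(n(u(\zeta)-\pi/2)\big).$$
This function is real on $\mathbb R\setminus E$. By reflection, it extends to a bounded holomorphic function off $E$, continuous up to each side of $E$. Since $T(1)=0$, Cauchy's formula gives
$$T(\zeta)=\int_{1/R}^R\nu(\xi)\Big(\frac1{\zeta+\xi}-\frac1{1+\xi}\Big)d\xi,\qquad\nu(\xi)=\frac{(1-\varepsilon)\gamma}\pi\sinh(nB)\sin\big(n\operatorname{Re}u(-\xi)\big).\tag{8}$$

Here $\operatorname{Re}u(-\xi)$ increases from $0$ to $\pi$. So $\nu$ vanishes at both endpoints, and its total variation is of order $\gamma ne^{nB}\asymp Ld(\gamma/d)^\varepsilon$. Let $M$ be this total variation rounded up. Then $cd^{2/3}\le M=o(d)$.

We now round $\nu$ to an integer-valued function $A$. Split $[1/R,R]$ into $M$ equal cells. On a cell where $\nu$ has average $\bar\nu$, let $A$ take the values $\lfloor\bar\nu\rfloor$ and $\lfloor\bar\nu\rfloor+1$ on two subintervals, chosen so that its average is also $\bar\nu$.

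The primitive of $A-\nu$ vanishes at all cell endpoints. Its $L^1$ norm is therefore at most
$$(R/M)^2\sum_{\text{cells}}(1+\operatorname{osc}\nu)\le2R^2/M.$$
For $\zeta\in[0,\infty]$, the $\xi$-derivative of the kernel in (8) is bounded by $R^2$. Integrating by parts shows that replacing $\nu$ by $A$ changes (8) by $O(1/M)$, uniformly on $[0,\infty]$.

Extended by zero, $A$ has total variation $O(M)$. Pairing its upward and downward unit jumps writes it as a signed sum of $O(M)$ indicators of intervals. An oriented interval from $\alpha$ to $\beta$ contributes
$$\int_\alpha^\beta\Big(\frac1{\zeta+\xi}-\frac1{1+\xi}\Big)d\xi=\log\frac{1-p+p\zeta}{1-q+q\zeta},\qquad p=\frac1{1+\beta},\quad q=\frac1{1+\alpha},$$
and $p,q\in[\eta,1-\eta]$.

These pairs give $H=T+O(1/M)$ on $[0,\infty]$. Lemma 2(ii), applied with $(1-\varepsilon/2)\gamma$, bounds the likelihood ratio. The formula for $h$ follows from $U(s)-\pi/2=aBs(1+O(s^2))$. ∎

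*Proof of Theorem 1.* (a) If $\delta>\eta/2$, use $\Delta_d\le\gamma$. Otherwise, Lemmas 1 and 2(i) and (7) give
$$\Delta_d\le C\gamma L\delta+C\gamma^2L^2/d,$$
and the last term is at most $C\gamma L/\sqrt d$.

(b) Since $\Delta_d\le\gamma$ and $\Delta_d$ is nondecreasing in $\delta$, we may assume $\lambda\delta L\le\pi/2$. The errors $\gamma^2L^2/d$ and $d^{-2/3}$ are $o(\gamma L\delta)$, so they are negligible compared with $\gamma\sin(\lambda\delta L)$.

By (7), $|s_k|\le(1+o(1))\delta/v$. Lemmas 1 and 2(i) then give the upper bound, since $a/v=\lambda$.

For the lower bound, use Lemma 3 with all remaining parameters equal to $\eta$. Then $\Lambda_Q''(0)=(1+o(1))dv$. Choose $k$ with $\delta-1/d\le k/d-\mu_Q\le\delta$, so that $s_k=(1+o(1))\delta/v$. By Lemma 2(i) and the concavity of the sine,
$$\log\frac{P(k)}{Q(k)}\ge\big((1-\varepsilon)^2-o(1)\big)\gamma\sin(\lambda\delta L).$$
Let $\varepsilon\downarrow0$. ∎

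## B Proof of Theorem 2

*Proof.* Let $\gamma=\log\Gamma_z$. If $2\gamma\log d>c\sqrt d$, then $\rho$ is bounded below and the imbalance bounds are trivial.

Otherwise put $\beta=\phi/\phi^+\in(0,1]$. The true law and any law feasible for $\phi^+$ are within a factor $\Gamma_z^2$ of each other. So Theorem 1(a) gives
$$1-\beta\le-\log\beta\le C\gamma\big(|z-\mu(\mathbf x)|+d^{-1/2}\big)\log d.$$

The weight $1/\phi^+$ produces the law $p(\mathbf x)\beta/Z$, where $Z=\mathbb E_{\mathbf x}\beta\le1$. Its total variation distance from $p(\mathbf x)$ is
$$\mathbb E_{\mathbf x}(1-\beta/Z)_+\le\mathbb E_{\mathbf x}(1-\beta).$$
Also,
$$\mathbb E_{p(\mathbf x)p(z)}(z-\mu(\mathbf x))^2=\operatorname{Var}z+\operatorname{Var}\mu(\mathbf x)\le2S^2.$$
Averaging over $z$ proves $I_z(1/\phi^+)\le C\rho$.

Next, $q_{w^+}(\mathbf x|t,z)\propto p(\mathbf x)\,\beta\,e/\hat e$. By (2), this law is within $(\Gamma_t-1)/(\Gamma_t+1)$ of $p(\mathbf x)\beta/Z$. The triangle inequality gives the bound on $I(w^+)$.

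Finally, let $\epsilon_{CF}$ be the squared loss under $p(\mathbf x)p(t,z)$. Then
$$\epsilon_{PEHE}=2\,\mathbb E_{\mathbf x}\operatorname{Var}_{p(t,z)}(f-m)\le2(\epsilon_{CF}-\sigma_Y).$$
The loss lies in $[0,1]$, so $\epsilon_{CF}\le\epsilon_F^{w^+}+I(w^+)$. ∎

## C Proof of Theorem 3

*Proof.* We build two models with latent variables that have the same observed law and different effects. We then turn the latent variables into functions of the features.

**Parameters.** Let $c_1>0$ be a small constant. For large $d$, by continuity, we can choose $\gamma\in[\gamma_0,\log\Gamma_z]$ and $\delta\in[d^{-1/2},S]$ with
$$\gamma\delta\log d=\min\{c_1,\ S\log d\,\log\Gamma_z\}\ge c_1\rho.$$
Choose $\eta'\in[\eta,1/2)$ such that $R'=(1-\eta')/\eta'$ satisfies $\log R'\le\gamma_0/2$.

Apply Lemma 3 with $\eta'$, $\gamma/2$ and $\varepsilon=1/4$, setting the remaining parameters to $1/2$. This gives laws $P,Q$. Append one more parameter $1/2$ to each vector, obtaining vectors $p^+,p^-$ of length $D=d+1$. Let $P^\pm$ be the laws of the corresponding sums. Let $\mu_0=1/2+o(1)$ be the average of the entries of $p^-$.

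**Treatments.** Call a clique *even* or *odd* according to the parity of the number of its features above $1/2$. Each case has probability $1/2$. Give each clique a fair sign $\sigma$, a uniform variable $V\in[0,1]$, and a uniform ranking of its units. These are independent of each other and of the features.

Given these variables, treatments are independent. In an even clique, the unit of rank $j$ is treated with probability $p_j^\sigma$. In an odd clique, every unit is treated with probability $\mu_0+\delta$. All these probabilities lie in $[\eta',1-\eta']$ for large $d$.

Set $\hat e=1/2$, which is accurate within $R'\le\Gamma_t$. Let $\hat\phi$ be the law given by $Q$ on even cliques and the true binomial law on odd cliques. In an even clique, a unit's count of treated neighbors has law $P$ or $Q$ with at most one parameter replaced by $1/2$. This replacement changes each probability by a factor of at most $R'$. The log-error of $\hat\phi$ is therefore at most $\gamma/2+\gamma_0/2\le\log\Gamma_z$, for all values of the latent variables.

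In an even clique, Lemma 1 shows that the conditional mean of $z$ differs from $\mu_0$ by at most
$$(|h'(0)|+2)/d\le C\gamma\log d/d\le Cc_1\delta\le\delta/8.$$
Hence $\operatorname{Var}z\le1/(4d)+(9\delta/8)^2/4\le S^2$, whatever the law of the latent variables.

Let $Z_0$ and $Z_1$ be the intervals of half-width $\delta/4$ centered at $\mu_0$ and $\mu_0+\delta$. The conditional standard deviation of $z$ is at most $\delta/2$. By the Berry–Esseen theorem, $Z_0$ has probability at least $1/6$ in even cliques, and so does $Z_1$ in odd cliques. Thus $p(Z_0),p(Z_1)\ge1/12$.

**Outcomes.** Let $g(k)=P^+(k)/(P^+(k)+P^-(k))$. All outcomes in odd cliques are zero. In even cliques, set
$$\text{model 0: }\ y(t,z)=\mathbf 1\{\sigma=+\},\qquad\qquad\text{model 1: }\ y(t,z)=\mathbf 1\{V\le g(t+dz)\}.$$
For every unit, the observed value of $t+dz$ is the clique's total number $K$ of treated units. So in both models, all observed outcomes in a clique are equal.

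The uniform ranking makes the treatment vector exchangeable given $\sigma$ and the features. In an even clique, the probability that $\sigma=+$ given all features and treatments is therefore $g(K)$. Hence the two models give the same joint law to features, treatments and outcomes.

**Effects.** All spillover effects in model 0 are zero. For $|k/D-\mu_0|\le2\delta$, Lemmas 2(i) and 3 and (7) give
$$\log\frac{P^+(k)}{P^-(k)}=\omega\,(k/D-\mu_0)+\omega\delta\,\big(O(c_1)+o(1)\big)$$
for some $\omega\asymp\gamma\log d$. Here we linearized the sine using $\delta\log d=O(c_1)$. We also used $\gamma^2\log^2d/d=O(c_1\omega\delta)$, which holds because $d\delta^2\ge1$.

The function $g$ is the logistic function of this log-ratio, and $\omega\delta=O(c_1)$. So for small $c_1$ and large $d$,
$$\big|g(k)-\tfrac12-\tfrac\omega4(k/D-\mu_0)\big|\le\omega\delta/40.$$
For $z\in Z_1$, $z'\in Z_0$ and $t\in\{0,1\}$, this gives $g(t+dz)-g(t+dz')\ge\omega\delta/16$. Hence $\theta(z)-\theta(z')\ge\omega\delta/32$ in model 1.

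The two models share $p(z)$. By the triangle inequality, the errors of any $\hat\tau$ in the two models sum to at least $\omega\delta/(32\cdot144)\ge c\rho$.

**Removing the latent variables.** Split $[0,1]$ into $J$ equal cells. Give each cell an independent label, consisting of a uniform priority, a fair sign and a uniform number, all independent. Rank the units of a clique by the priorities of their cells, breaking ties by feature value. Take $\sigma$ and $V$ from the cell of the top-ranked unit.

For each fixed labeling, a unit's treatment probability and potential outcomes are functions of $\mathbf x$. Both models then satisfy Assumptions 1–3 and $\operatorname{Var}z\le S^2$, with the same $\hat e$ and $\hat\phi$.

Now draw the labeling at random. Except with probability at most $(ND)^2/J$, all sampled units lie in distinct cells. On that event, the data are generated exactly as in the latent-variable models.

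Each of the finitely many numbers $p(z)$ and $\theta(z)$ is an average, over $D$-tuples of cells, of bounded functions of their labels. Tuples with no common cell give independent terms. So these numbers have variance $O(D^2/J)$, and their means are within $O(D^2/J)$ of their latent-model values.

We may assume $|\hat\tau|\le1$. As $J\to\infty$, its expected errors under random labeling converge to those in the two latent-variable models, whose sum is at least $c\rho$. So for some $J$, some labeling and one of the two models, the expected error is at least $c\rho/4$. ∎

## D Proof of Theorem 4

*Proof.* Write $\mu=\mu(\mathbf x)$. Let $\Lambda$ be the cumulant generating function of $dz$ given $\mathbf x$, and let $s(z)$ solve $\Lambda'(s)=dz$. Tilting, Fourier inversion and (6) give, for exposures in $\mathcal J$,
$$\log\phi(z|\mathbf x)=F(z)+O(d^{-1/2}),\qquad F(z)=\Lambda(s(z))-dz\,s(z)-\tfrac12\log\big(2\pi\Lambda''(s(z))\big).$$

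The function $\Lambda'/d$ is holomorphic and bounded by a constant on $|s|\le1$. Its derivative at $0$ is at least $\eta(1-\eta)$. It therefore has a holomorphic inverse on a disc $|z-\mu|\le c_0$, with $c_0=c_0(\eta)$, on which $\Lambda''(s(z))/d$ stays bounded away from zero. On this disc, $F$ is holomorphic and $|F|\le Cd$.

Let $g_0$ be the Taylor polynomial of $F$ at $\mu$ of degree $n$. If $b\le c_0^2/4$, then on $\mathcal J$,
$$|F-g_0|\le Cd\,(2b/c_0)^{n+1}\le Cd\,b^{n/2}\le C/d.$$

By the optimality of $g$, the polynomial $\psi=g-g_0$ satisfies $|\psi|\le C\gamma$ at the exposures in $\mathcal J$. Markov's inequality for polynomials [17, §5.1] gives $|\psi'|\le n^2\|\psi\|_{\mathcal J}/b$. The exposures have spacing $1/d$ and $n^2=o(bd)$, so $\|\psi\|_{\mathcal J}\le C\gamma$. Bernstein's inequality,
$$|\psi'(z)|\le\frac{n\|\psi\|_{\mathcal J}}{\sqrt{b^2-(z-z_0)^2}},$$
then shows that $\psi$ is $\ell$-Lipschitz on $\mathcal J'$, with $\ell=C\gamma n/b\le C\sqrt d$.

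With $z'\sim\phi(\cdot|\mathbf x)$, we have
$$\frac{\tilde\phi(z|\mathbf x)}{\phi(z|\mathbf x)}=\frac{\exp\big(\psi(z)-\psi(\mu)+O(d^{-1/2})\big)}{\mathbb E\big[\exp(\psi(z')-\psi(\mu))\,\mathbf 1\{z'\in\mathcal J'\}\big]}.$$
By Hoeffding's inequality, the denominator is at most $\mathbb E\exp(\ell|z'-\mu|)\le\exp(C\ell/\sqrt d)$.

By Chebyshev's inequality, $\pi_0=\Pr(z'\in\mathcal J')\ge1-1/(b\sqrt d)\ge3/4$. By Jensen's inequality, the denominator is then at least
$$\pi_0\exp\big(-\ell\,\mathbb E|z'-\mu|/\pi_0\big)\ge\exp(-C\ell/\sqrt d).$$
Since $|\psi(z)-\psi(\mu)|\le\ell|z-\mu|$, the theorem follows. ∎
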